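# Acyclicity Notions That Ignore Equality and Their Application to Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak acyclicity guarantees that the chase of a set of existential rules terminates whatever equality constraints are added to it. More general notions, such as joint and model-faithful acyclicity, lose this guarantee. We ask how general an acyclicity notion can be if it is to keep it. We consider constant-free rules with nonempty frontiers, and *stable* notions: those preserved by duplicating rules and by recording information in predicates that no rule reads. We show that there is a largest stable notion with this guarantee, which we call *equality-robust acyclicity* (ERA), and that checking it is ExpTime-complete. If no atom repeats a variable, ERA coincides with argument-restrictedness, a tractable notion from logic programming. We also show that a set of rules with equality constraints has a jointly acyclic singularisation exactly when its equality-free part is argument-restricted.

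We then weaken the guarantee to the existence of finite universal models. For the rules of normalised Horn-$\mathcal{SROIF}$ ontologies, we determine the largest stable notion that provides this under all equality constraints, and we show that it can be checked in polynomial time.

## 1. Introduction

Conjunctive queries over facts and existential rules can be answered by computing a universal model with the *chase*. Rules usually come with *equality-generating dependencies* (EGDs), such as keys, functional roles, and nominals. The chase enforces these by merging terms, and a merge can make further rules applicable.

### 1.1 Chase Termination and Equality

Termination of the skolem chase on all instances is undecidable (Gogacz & Marcinkowski, 2014), so one uses sufficient conditions called *acyclicity notions*. Cuenca Grau et al. (2013) introduced model-summarising and model-faithful acyclicity (MSA and MFA) and compared them with earlier notions. Among these are weak acyclicity (WA) (Fagin et al., 2005), argument-restrictedness (AR) (Lierler & Lifschitz, 2009), and joint acyclicity (JA) (Krötzsch & Rudolph, 2011). Without equality,

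$$\mathrm{WA}\subsetneq\mathrm{AR}\subsetneq\mathrm{JA}\subsetneq\mathrm{MSA}\subsetneq\mathrm{MFA}.$$

WA and its extension *safety* (Meier, Schmidt, & Lausen, 2009) ensure termination without looking at the EGDs. Other approaches analyse a given set of EGDs. One can encode them by *singularisation* (Marnette, 2009), which involves choosing a *marking* of the rules. Cuenca Grau et al. proved that all markings yield a JA rule set exactly when the original rules are WA. Calautti et al. (2016) and Carral and Urbani (2020) gave criteria that treat the given EGDs directly.

### 1.2 Notions That Ignore Equality

A criterion that inspects the EGDs can exploit them, but it must be rechecked whenever they change. This is inconvenient when rules are published for others to reuse, or when keys are discovered during data integration. It is therefore natural to ask how far beyond WA a notion can go while still ignoring equality.

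Without equality there is no best decidable notion, since each one omits some terminating rule set. Exact characterisations are known for restricted rules, such as linear and guarded ones (Calautti, Gottlob, & Pieris, 2015). We show that quantifying over all EGDs produces a best notion for rules with arbitrary joins, subject to one closure condition. This condition, *stability*, holds for all five notions above.

### 1.3 Our Contributions

All results concern constant-free rules with nonempty frontiers.

In Section 3 we introduce *equality-robust acyclicity* (ERA), which evaluates the rules over a two-element domain. We prove that ERA is the largest stable notion that ensures termination of all fair chase sequences under all EGDs (Theorem 10). It remains the largest if there is just one key and the chase gives priority to equalities and datalog rules. Checking ERA is ExpTime-complete, and coNP-complete for bounded arity. In contrast, it is undecidable whether an individual rule set terminates under all EGDs.

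In Section 4 we show that $\mathrm{AR}\subsetneq\mathrm{ERA}\subsetneq\mathrm{MSA}$, and that ERA equals AR when no atom repeats a variable. This gives AR an exact semantic meaning on such rules.

In Section 5 we prove that *some* marking yields a JA singularisation exactly when the rules are AR (Theorem 16). A search through exponentially many markings can thus be replaced by a polynomial computation.

In Section 6 we ask only for finite universal models. We give a sufficient condition, *level-boundedness*, that is not contained in MFA. On the rules of normalised Horn-$\mathcal{SROIF}$ ontologies, we prove that it is the largest stable such condition and that it is tractable (Theorems 21 and 23).

## 2. Preliminaries

### 2.1 Rules and Dependencies

A *rule* has the form

$$\varphi(\vec x,\vec z)\to\exists\vec y.\psi(\vec x,\vec y),\tag{1}$$

where the *body* $\varphi$ and the *head* $\psi$ are nonempty conjunctions of atoms of positive arity, without equality, constants, or function symbols. All displayed variables occur in them. The *frontier* $\vec x$ is nonempty, as in the work of Carral and Urbani (2020). The rule is *generating* if $\vec y$ is nonempty, and *datalog* otherwise. An *EGD* has the form $\varphi\to x\approx x'$, where $\varphi$ is a body containing $x$ and $x'$.

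Throughout, $\Sigma$ is a finite set of rules and $E$ is a finite set of EGDs. An *instance* $I$ is a finite set of facts over constants. Both $E$ and $I$ may use predicates outside $\Sigma$. We do not assume unique names. A constant in a dependency can be simulated by a unary predicate and a fact. A model is *universal* if it maps homomorphically into every model.

### 2.2 The Chase

A *chase sequence* for $\Sigma\cup E$ and $I$ is a sequence $I=J_0,J_1,\dots$ built by steps of two kinds.

- A *rule step* takes a match $\sigma$ of a rule body that cannot be extended to a match of the head. It adds the head, with fresh *nulls* for $\vec y$.
- An *equality step* takes a match $\sigma$ of an EGD body with $\sigma(x)\ne\sigma(x')$. It replaces one of these terms by the other everywhere.

Constants have *depth* 0. The depth $\mathsf{dep}(t)$ of a null is one plus the largest depth in $\sigma(\vec x)$ at the step that creates it. An equality step keeps a term of least depth, a convention that affects only names. For a term $t$ occurring in $J_0,\dots,J_n$, we write $h_n(t)$ for its representative in $J_n$. Thus $\mathsf{dep}(h_n(t))\le\mathsf{dep}(t)$.

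A sequence is *fair* if, whenever a dependency is applicable to $J_i$ with $\sigma$, it is not applicable to $J_n$ with $h_n\circ\sigma$ for some $n\ge i$. It is *eager* if generating rules are applied only when all EGDs and datalog rules are satisfied. The chase *terminates* if all fair sequences are finite. Fair sequences always exist, and a finite one ends in a universal model (Fagin et al., 2005).

**Lemma 1.** *Fix $\Sigma$, $E$, and $d$. The length of a chase sequence is polynomially bounded in the number of terms occurring in it. If all terms have depth at most $d$, their number is polynomially bounded in $|I|$.*

*Proof.* Replaced terms never reappear, so each rule is applied at most once to each frontier tuple. Each equality step removes a term. Moreover, the number of terms of depth $k+1$ is polynomially bounded in the number of terms of depth at most $k$. □

### 2.3 Acyclicity Notions

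An *acyclicity notion* is a class of rule sets. The *skolem chase* replaces each existential variable $y$ by a term $f_y(\vec x)$ and computes the least model. The *critical instance* of $\Sigma$ consists of $P(*,\dots,*)$ for each predicate $P$ of $\Sigma$. A *position* $P|_i$ is an argument place of a predicate. The positions of a variable $w$ in the body and the head of its rule form the sets $\mathsf{Pos}_B(w)$ and $\mathsf{Pos}_H(w)$.

An *argument ranking* is a map $\alpha$ from positions to $\mathbb N$ such that, for each rule and each frontier variable $x$, with $m(x)=\min\alpha(\mathsf{Pos}_B(x))$:

- $\alpha(p)\ge m(x)$ for all $p\in\mathsf{Pos}_H(x)$, and
- $\alpha(p)>m(x)$ for all positions $p$ of existential variables of the rule.

The set $\Sigma$ is *AR* if it has an argument ranking. This is the condition of Lierler and Lifschitz (2009) for the skolemised rules. They show that a ranking can be found in polynomial time if one exists.

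For an existential variable $y$, let $\mathsf{Move}(y)$ be the least set that includes $\mathsf{Pos}_H(y)$, and that includes $\mathsf{Pos}_H(x)$ whenever it includes $\mathsf{Pos}_B(x)$ for a frontier variable $x$. Draw an edge from $y$ to $y'$ if $\mathsf{Pos}_B(x)\subseteq\mathsf{Move}(y)$ for some frontier variable $x$ of the rule of $y'$. The set $\Sigma$ is *JA* if this graph is acyclic.

For *MSA*, replace each existential variable $y$ by a constant $c_y$, and add $\mathsf S(x,c_y)$ to the head for each frontier variable $x$. The relation $\mathsf S$ must be acyclic in the least model over the critical instance. For *MFA*, the skolem chase of the critical instance must not nest any function symbol inside itself. Each of these notions ensures that the skolem chase is finite on all instances (Cuenca Grau et al., 2013).

## 3. A Novel Acyclicity Notion

In Section 3.1 we make our question precise. We define ERA in Section 3.2 and prove its optimality in Section 3.3.

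### 3.1 Limitations of Existing Notions

A single functional role can defeat JA, and hence every notion that contains it.

**Example 2.** The following rules are JA.

$$A(x)\to\exists y.[R(x,y)\wedge B(y)]\qquad A(x)\to\exists y'.[R(x,y')\wedge C(y')]\qquad B(x)\wedge C(x)\to A(x)$$

If $R$ is functional, then every model of $A(a)$ has an infinite $R$-walk. One model is an infinite path, and no finite model maps into it. Hence there is no finite universal model. ◇

**Definition 3.** A set $\Sigma$ *tolerates equality* if the chase of $\Sigma\cup E$ and $I$ terminates for all $E$ and $I$. It *weakly tolerates equality* if $\Sigma\cup E\cup I$ has a finite universal model for all $E$ and $I$. A notion is *(weakly) equality-blind* if all its members (weakly) tolerate equality.

We cannot simply take all tolerant rule sets as our notion. The next proof uses the "emergency brake" of Krötzsch, Marx, and Rudolph (2019).

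**Proposition 4.** *Tolerance and weak tolerance of equality are undecidable.*

*Proof.* Given a two-counter machine, let $\Pi$ be a datalog program that derives a $\mathit{Halt}$ fact from an infinite $\mathit{Succ}$-path exactly when the machine halts. For example, let $Q(z,u,u')$ represent state $Q$ with counters given by the distances from $z$ to $u$ and $u'$. Zero tests use repeated variables, and nonzero tests use the transitive closure of $\mathit{Succ}$. Let $\Sigma$ consist of $\Pi$ and the following rules.

$$\mathit{Br}(v)\wedge R(v,v)\wedge R(x,v)\wedge\mathit{Real}(x)\to\exists y.[R(x,y)\wedge R(y,v)\wedge\mathit{Real}(y)]\tag{2}$$

$$\mathit{Real}(x)\wedge R(x,x')\wedge\mathit{Real}(x')\to\mathit{Succ}(x,x')\qquad\quad\mathit{Halt}(z)\wedge\mathit{Br}(v)\to\mathit{Real}(v)$$

Suppose that the machine does not halt, and take $I=\{\mathit{Br}(b),R(b,b),R(a,b),\mathit{Real}(a)\}$. Every model has an infinite $\mathit{Succ}$-walk, and the skolem chase has no $\mathit{Succ}$-cycle. So there is no finite universal model, even for $E=\emptyset$.

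Suppose that the machine halts. Then, for some $\ell$, the program $\Pi$ derives $\mathit{Halt}$ from every $\mathit{Succ}$-walk of length $\ell$. Consider an infinite fair sequence for any $E$ and $I$. By Lemma 1 it creates a null of depth at least $\ell$. Since $\mathit{Br}$ holds only for constants, the steps leading to this null give an $R$-walk of length $\ell$ through $\mathit{Real}$ terms. Merges preserve such walks. By fairness, each of the finitely many terms in $\mathit{Br}$ eventually becomes $\mathit{Real}$. From then on, (2) is satisfied by $y=v$ and no more nulls are created, contradicting Lemma 1. □

Termination here depends on the head of (2) being already satisfied, which the notions of Section 2.3 never exploit. They are insensitive to the following changes.

**Definition 5.** A *variant* of $\Sigma$ is obtained as follows, using *auxiliary* predicates that do not occur in $\Sigma$.

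- Replace each rule by one or more *copies*. A copy may have additional head atoms, called *tags*, formed from auxiliary predicates and variables of the original head.
- Add finitely many *observers*: rules with bodies over the predicates of $\Sigma$ and heads over auxiliary predicates.

A notion is *stable* if it contains all variants of its members.

WA, JA, MSA, and MFA are stable. Auxiliary predicates occur in no rule body, so forgetting which copy was used turns a cycle or cyclic term for the variant into one for $\Sigma$. AR is stable because auxiliary positions can be given a large rank.

### 3.2 Equality-Robust Acyclicity (ERA)

Like MSA, our notion evaluates the rules over a summary of the chase. Fix a depth $d$, and let 1 stand for all terms of depth at least $d$ and 0 for all others. A new null may later be merged with a term of either kind, so we allow it both values. Its parents may later be merged with shallow terms, so a 1 may also appear with a frontier consisting of 0s.

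**Definition 6.** For a set $G\subseteq\Sigma$ of generating rules, let $\mathcal B(G)$ be the least set of facts over $\{0,1\}$ that satisfies the following conditions for all rules $r\in\Sigma$ of the form (1) and all $\tau\in\{0,1\}^{|\vec y|}$.

- **(B1)** $P(0,\dots,0)\in\mathcal B(G)$ for each predicate $P$ of $\Sigma$.
- **(B2)** If $r\in G$, then $\psi(\vec 0,\tau)\subseteq\mathcal B(G)$.
- **(B3)** If $\varphi(\vec u,\vec w)\subseteq\mathcal B(G)$ and $\vec u\ne\vec0$, then $\psi(\vec u,\tau)\subseteq\mathcal B(G)$.

A rule is *enabled* in $\mathcal B(G)$ if it has a match as in (B3). Let $\Phi(G)$ be the set of generating rules enabled in $\mathcal B(G)$. The set $\Sigma$ is *ERA* if no nonempty $G$ satisfies $G\subseteq\Phi(G)$.

Let $G_1$ be the set of all generating rules, let $g=|G_1|$, and let $G_{d+1}=\Phi(G_d)$. Since $\Phi$ is monotone, these sets decrease, and $\Sigma$ is ERA exactly when $G_{g+1}=\emptyset$.

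**Example 7.** In Example 2, $\mathcal B(G_1)$ contains $B(1)$ and $C(1)$, and hence $A(1)$. Those rules are therefore not ERA. Now consider

$$A(x)\to\exists y.[R(x,y)\wedge D(y,y)]\qquad\quad D(x,z)\wedge Z(z)\to A(x).$$

The only facts of $\mathcal B(G_1)$ that contain 1 are $R(0,1)$ and $D(1,1)$, so these rules are ERA. They are not JA, since $A|_1\in\mathsf{Move}(y)$. ◇

**Lemma 8.** *In any chase sequence for $\Sigma\cup E$, a step that creates nulls of depth at least $d\ge1$ uses a rule of $G_d$.*

*Proof.* We use induction on $d$. The case $d=1$ is trivial. Assume the claim for $d$, and suppose that applying $r$ to $J_n$ with $\sigma$ creates nulls of depth at least $d+1$. For each term $t$ occurring in $J_0,\dots,J_n$, let $\chi(t)=1$ if $\mathsf{dep}(h_n(t))\ge d$, and let $\chi(t)=0$ otherwise.

We show by induction on $i\le n$ that $\chi$ maps the facts of $J_i$ over the predicates of $\Sigma$ into $\mathcal B(G_d)$. For $J_0$ this is (B1). An equality step does not change the image, as the merged terms have the same representative in $J_n$. For a step with a rule $r'$, there are three cases.

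- If $\chi$ maps some frontier term to 1, then (B3) applies.
- If $\chi$ maps all frontier terms and all new nulls to 0, then (B1) applies.
- Otherwise, the frontier is mapped to $\vec0$ and some new null $t$ satisfies $\mathsf{dep}(t)\ge\mathsf{dep}(h_n(t))\ge d$. Then $r'\in G_d$, so (B2) applies.

Thus $\chi\circ\sigma$ matches the body of $r$ in $\mathcal B(G_d)$. Some term of $\sigma(\vec x)$ has depth at least $d$, so $r\in G_{d+1}$. □

### 3.3 Optimality and Complexity

Definition 6 assumes the worst about every merge. We next show that all these assumptions can be realised in one chase sequence. Let $K$ be a binary predicate outside $\Sigma$, and let $\kappa$ be the key

$$K(w,x)\wedge K(w,x')\to x\approx x'.$$

**Lemma 9.** *If $\Sigma$ is not ERA, then it has a variant $\Sigma'$ such that $\Sigma'\cup\{\kappa\}$ has an infinite, fair, and eager chase sequence on the critical instance of $\Sigma$.*

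*Proof.* Choose a nonempty $G\subseteq\Phi(G)$. The variant keeps all datalog rules. For each generating rule $r$ and each $\tau\in\{0,1\}^{|\vec y|}$, it has two copies $r^{\mathrm{in}}_\tau$ and $r^{\mathrm{out}}_\tau$. Each copy has a tag $F(\vec x,\vec y)$ with its own predicate $F$. For all positions $P|_i$ and $Q|_j$ of $\Sigma$, the variant also has the observer

$$P(\vec u)\wedge Q(\vec v)\to\exists w.[K(w,u_i)\wedge K(w,v_j)],$$

where the variables in $\vec u,\vec v$ are distinct.

After each generating step we apply $\kappa$ and the datalog rules exhaustively, so the sequence will be eager. Call a term *visible* if it occurs in a fact over a predicate of $\Sigma$. We use two observations.

(a) We can merge any two distinct visible terms without merging anything else. Since $\kappa$ holds, an observer is applicable to the two terms, and $\kappa$ then merges them. Afterwards, each null created by an observer again has exactly one $K$-successor.

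(b) A copy is applicable to a body match if none of its tag facts has the same frontier tuple.

For a null $c$, write $X[c]$ for the result of replacing 0 by $*$ and 1 by $c$ in $X$. A set of facts is *ready for $c$* if

- its visible terms are $*$ and $c$,
- it includes the critical instance and $\psi(\vec0,\tau)[c]$ for all $r\in G$ and all $\tau$, and
- $c$ does not occur in the frontier tuple of any tag fact.

From such a set we reach a set that is ready for a new null $c'$, in three phases.

*Phase 1.* We derive $\mathcal B(G)[c]$ by following a derivation of $\mathcal B(G)$. The facts from (B1) and (B2) are present, and datalog rules are applied automatically. Consider a use of (B3) with a generating rule $r$ and tuples $\vec u,\vec w,\tau$. If $(r,\vec u,\tau)$ has already been treated in this phase, there is nothing to do. Otherwise, apply $r^{\mathrm{in}}_\tau$ to $(\vec u,\vec w)[c]$. This is possible by (b), since $\vec u[c]$ contains $c$. By (a), merge each new null into $*$ or $c$, as prescribed by $\tau$. This produces $\psi(\vec u,\tau)[c]$.

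*Phase 2.* For each $r\in G$, choose a match $(\vec u,\vec w)$ that enables $r$ in $\mathcal B(G)$. For each $\tau$, apply $r^{\mathrm{out}}_\tau$ to $(\vec u,\vec w)[c]$, which is again possible by (b). Merge into $*$ the new nulls to which $\tau$ assigns 0. Merge all remaining new nulls, over all $r$ and $\tau$, into one null $c'$. There is at least one such null because $G\ne\emptyset$.

*Phase 3.* Merge $c$ into $*$. The heads added in Phase 2 become $\psi(\vec0,\tau)[c']$. The frontier tuples of all tag facts now consist of $*$ alone, so the result is ready for $c'$.

To start, apply every generating copy to the match that sends all variables to $*$. Merge the nulls of the copies $r^{\mathrm{out}}_\tau$ with $r\in G$ as in Phase 2, and merge the nulls of the other copies into $*$. The result is ready for a null, and repeating the three phases gives an infinite sequence.

For fairness, note that every visible null is eventually merged into $*$. Each match of a rule body therefore eventually sends all variables to $*$. After the initial steps, no rule is applicable to such a match: datalog heads are in the critical instance, the generating copies have been applied, and some fact $K(w,*)$ satisfies the observers. Finally, $\kappa$ is restored after every generating step. □

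**Theorem 10.** *The following are equivalent.*

1. *$\Sigma$ is ERA.*
2. *Every variant of $\Sigma$ tolerates equality.*
3. *For every variant $\Sigma'$, all fair and eager chase sequences for $\Sigma'\cup\{\kappa\}$ are finite.*

*ERA is the largest stable equality-blind notion. Moreover, for a fixed ERA set $\Sigma$ and fixed $E$, all chase sequences have length polynomial in $|I|$.*

*Proof.* If $\Sigma$ is ERA, then all nulls have depth at most $g$ by Lemma 8. Lemma 1 gives the polynomial bound, so ERA is equality-blind.

For stability, let $G'_d$ be the sets associated with a variant. By induction on $d$, a copy of $r$ is in $G'_d$ exactly when $r\in G_d$, and $\mathcal B(G'_d)$ agrees with $\mathcal B(G_d)$ on the predicates of $\Sigma$. If $G_d=\emptyset$, then 1 occurs in no fact over these predicates, so $G'_{d+1}=\emptyset$.

Hence 1 implies 2. Clearly 2 implies 3, and 3 implies 1 by Lemma 9. Each member of a stable equality-blind notion satisfies 2, and is therefore ERA. □

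**Theorem 11.** *Checking ERA is ExpTime-complete. It is coNP-complete if the arity is bounded by a constant that is at least five.*

*Proof.* (Membership) Each $\mathcal B(G_d)$ can be computed in exponential time. For bounded arity there are polynomially many facts over $\{0,1\}$. To refute ERA, we can then guess $G$, a derivation of part of $\mathcal B(G)$, and an enabling match for each rule of $G$.

(Hardness) Deciding whether a datalog program $\Pi$ with facts and constants $0,1$ entails a fact $\gamma$ is ExpTime-hard (Dantsin et al., 2001). For arity three it is NP-hard, since one rule body can express a 3CNF formula.

For an atom $\beta$, obtain $\hat\beta$ by replacing 0 and 1 with fresh variables $u$ and $v$, and appending $u,v$ as two further arguments. Transform all atoms of $\Pi$ in this way and add $N(u,v)$ to each body, treating facts as rules with empty bodies. Add also

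$$r=A(x)\to\exists y.N(x,y)\qquad\text{and}\qquad\hat\gamma\to A(v),$$

where $A$ and $N$ are fresh. Then $\mathcal B(\{r\})$ contains the all-zero facts, $N(0,1)$, and each consequence of $\Pi$ with $0,1$ appended. If $\Pi\models\gamma$, it contains $A(1)$, so the rules are not ERA. Otherwise, the listed facts are closed under (B1)–(B3), so the rules are ERA. □

## 4. Relationship with Known Acyclicity Notions

Example 7 shows that ERA and JA are incomparable. Both lie between AR and MSA.

**Theorem 12.** $\mathrm{AR}\subsetneq\mathrm{ERA}\subsetneq\mathrm{MSA}$.

*Proof.* Let $\alpha$ be an argument ranking. We show by induction on $d$ that the positions of existential variables of rules in $G_d$ have rank at least $d$. For $d=1$ this holds because frontiers are nonempty. Assume it for $d$. By induction on the construction of $\mathcal B(G_d)$, the value 1 occurs only at positions of rank at least $d$. Indeed, a frontier variable $x$ matched to 1 in (B3) has $m(x)\ge d$. Its head positions then have rank at least $d$, and the existential positions of its rule have rank at least $d+1$. This also proves the claim for $d+1$. Since $\alpha$ is bounded, some $G_d$ is empty.

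Now let $\Sigma$ be ERA. Let the *height* of $c_y$ be the largest $d$ such that the rule of $y$ is in $G_d$, and let $*$ have height 0. For $d\ge1$, map constants of height at least $d$ to 1 and all others to 0. By the three cases in the proof of Lemma 8, this maps the facts of the MSA model over the predicates of $\Sigma$ into $\mathcal B(G_d)$. Hence, if $\mathsf S(t,c_y)$ holds and $t$ has height $d$, then the rule of $y$ is in $G_{d+1}$. This is also true for $d=0$. Height increases along $\mathsf S$, so $\Sigma$ is MSA.

Both inclusions are strict by Example 7. □

The first inclusion is strict only because of repeated variables.

**Theorem 13.** *If no atom of $\Sigma$ contains a variable twice, then $\Sigma$ is ERA if and only if it is AR.*

*Proof.* Let $\Sigma$ be ERA. We first show, by induction on its construction, that $\mathcal B(G_d)$ is closed under *lowering*, that is, changing occurrences of 1 to 0. Since a head atom has distinct variables, lowering one of its instances amounts to lowering the values of variables. This settles (B2). For (B3), let $\vec u'$ be the lowered frontier tuple. If $\vec u'\ne\vec0$, the lowered body is present by induction, and (B3) applies again. If $\vec u'=\vec0$, use (B1) for a datalog rule. A generating rule is in $G_{d+1}\subseteq G_d$, so (B2) applies to it.

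Let $\alpha(p)$ be the largest $d$ such that 1 occurs at $p$ in $\mathcal B(G_d)$, or 0 if there is none. This is well defined because the sets $\mathcal B(G_d)$ decrease and eventually contain only 0s.

Consider a rule $r$ with a frontier variable $x$, and let $d=m(x)$. If $d\ge1$, assign 1 to $x$ and 0 to all other variables. By closure under lowering, this matches the body in $\mathcal B(G_d)$. Hence $\alpha\ge d$ on $\mathsf{Pos}_H(x)$, and $r\in G_{d+1}$ if $r$ is generating. Both conclusions are trivial for $d=0$. By (B2), the existential positions of $r$ have rank at least $d+1$. So $\alpha$ is an argument ranking. The converse is part of Theorem 12. □

## 5. Choosing Markings for Singularisation

A *marking* $M$ of $\Sigma\cup E$ selects one occurrence of each variable in each body. To obtain $\mathsf{Sing}(\Sigma\cup E,M)$, replace each other body occurrence of a variable $x$ by a fresh variable $x'$, add $\mathsf{Eq}(x,x')$ to the body, and replace $\approx$ by $\mathsf{Eq}$. Then add rules making $\mathsf{Eq}$ symmetric and transitive, and a rule $P(\vec x)\to\mathsf{Eq}(x_i,x_i)$ for each position $P|_i$.

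Cuenca Grau et al. (2013) write $\mathrm{JA}^\forall$ and $\mathrm{JA}^\exists$ for the classes where the result is JA for all markings and for some marking, respectively. Their Theorem 52 states that $\mathrm{JA}^\forall=\mathrm{WA}$. We determine $\mathrm{JA}^\exists$.

**Lemma 14.** *Let $\alpha$ be an argument ranking for $\Sigma$. If $M$ marks each frontier variable of $\Sigma$ at a body position of least rank, then $\mathsf{Sing}(\Sigma\cup E,M)$ is JA.*

*Proof.* For an existential variable $y$, let $\mu(y)=\min\alpha(\mathsf{Pos}_H(y))$. A position not belonging to $\mathsf{Eq}$ can enter $\mathsf{Move}(y)$ only through a rule obtained from $\Sigma$. In such a rule, each frontier variable $x$ still has a body position of rank $m(x)$. By induction, all non-$\mathsf{Eq}$ positions in $\mathsf{Move}(y)$ have rank at least $\mu(y)$. An edge from $y$ to $y'$ through $x$ therefore gives $\mu(y)\le m(x)<\mu(y')$. □

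Let $E_\top$ contain the EGD $P(\vec u)\wedge Q(\vec v)\to u_i\approx v_j$, with distinct variables, for all positions $P|_i$ and $Q|_j$ of $\Sigma$. These EGDs have only one marking.

**Lemma 15.** *If $E\supseteq E_\top$ and the skolem chase of $\mathsf{Sing}(\Sigma\cup E,M)$ is finite on the critical instance, then $\Sigma$ is AR.*

*Proof.* Let $\alpha(p)$ be the largest nesting depth of a term at $p$ in this chase. Consider a rule of $\Sigma$ and a frontier variable $x$ marked at $p$. No variable occurs twice among the non-$\mathsf{Eq}$ atoms of the singularised body, so these atoms can be matched independently. Match them so that $x$ receives a term of depth $\alpha(p)\ge m(x)$. The $\mathsf{Eq}$ atoms then hold because of $E_\top$. The resulting head facts establish both conditions on an argument ranking. □

**Theorem 16.**

1. *For all $\Sigma$ and $E$, the set $\Sigma\cup E$ is in $\mathrm{JA}^\exists$ if and only if $\Sigma$ is AR. This can be decided, and a suitable marking found, in polynomial time.*
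2. *The set $\Sigma$ is AR if and only if, for every $E$, some singularisation of $\Sigma\cup E$ has a finite skolem chase on all instances.*

*Proof.* Part 2 follows from Lemmas 14 and 15. For Part 1, Lemma 14 turns a ranking into a marking. Conversely, suppose that $\mathsf{Sing}(\Sigma\cup E,M)$ is JA. By the reflexivity rules, every $\mathsf{Move}(y)$ contains both positions of $\mathsf{Eq}$. Adding $E_\top$ thus changes neither these sets nor the JA graph, and Lemma 15 applies. □

Replacing JA by MFA therefore gains nothing if the check must succeed for all EGDs. ERA does gain something: the second rule set of Example 7 tolerates equality, although with $E_\top$ none of its singularisations has a finite skolem chase on all instances.

## 6. Finite Universal Models and Horn Description Logics

Materialisation needs only some finite universal model. We first give a weakly equality-blind notion for arbitrary rules, and then prove it optimal and tractable for Horn description logics (DLs).

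### 6.1 Level-Boundedness

We now measure a term by the shallowest skolem term that denotes it. This *level* can drop when the term's parents are merged, so it exceeds their largest level by at most one.

**Definition 17.** Let $L(\Sigma)$ be the least set of facts over $\mathbb N$ with the following properties. It contains $P(0,\dots,0)$ for each predicate $P$ of $\Sigma$. If it includes $\varphi(\vec u,\vec w)$ for a rule (1), then it includes $\psi(\vec u,\vec v)$ for all $\vec v$ with entries at most $1+\max\vec u$. The set $\Sigma$ is *level-bounded* (LB) if $L(\Sigma)$ is finite.

Abstracting functions by finite-valued relations in this way goes back to the finiteness constraints of Ramakrishnan, Bancilhon, and Silberschatz (1987). Sagiv and Vardi (1989) gave a polynomial finiteness test in that setting for monadic programs, which do not cover role chains.

**Example 18.** The following rules are due to Spezzano and Greco (2010), and they are not MFA (Cuenca Grau et al., 2013, Example 21).

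$$A(x)\to\exists y.R(x,y)\qquad\quad B(z)\wedge R(z,x)\to A(x)$$

They are LB, since $L(\Sigma)$ contains $B(n)$ only for $n=0$ and $A(n)$ only for $n\le1$. Add the EGD $B(z)\wedge R(z,x)\wedge R(x,x')\to x\approx z$. On $\{A(a),B(a)\}$, the chase merges each null into $a$ just after creating its successor, so it runs forever. Nevertheless, $\{A(a),B(a),R(a,a)\}$ is a universal model. ◇

**Theorem 19.** *LB is stable and weakly equality-blind, and it strictly contains ERA. For a fixed LB set $\Sigma$ and fixed $E$, a universal model can be computed in time polynomial in $|I|$.*

*Proof.* Let $d$ be the largest number in $L(\Sigma)$. Passing to a variant adds only auxiliary facts to $L(\Sigma)$, with entries at most $d+1$. Hence LB is stable.

Given $E$ and $I$, tag each generating rule $r$ with a fresh atom $F_r(\vec x,\vec y)$, and add EGDs making $\vec x$ a key of $F_r$. Every model of $\Sigma\cup E\cup I$ extends to these dependencies by choosing witnesses. It therefore suffices to bound their eager chase sequences by a polynomial.

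In $J_n$, a constant $c$ *denotes* $h_n(c)$. A skolem term $f_{y_i}(\vec t)$ of rule $r$ *denotes* $b_i$ if $\vec t$ denotes some $\vec a$ with $F_r(\vec a,\vec b)\in J_n$. Every term of $J_n$ is denoted by a ground skolem term. A skolem term that denotes something continues to do so, and it denotes at most one term whenever the keys hold.

Suppose that a generating rule $r$ is applied to $J_n$ with frontier tuple $\vec a$. For a term $s$ of $J_0,\dots,J_n$, let $\mathsf{lev}(s)$ be the least depth of a skolem term denoting $h_n(s)$ in $J_n$. By its tag fact, each earlier generating step created nulls of level at most one plus the largest level in its frontier. By induction on $i\le n$, the map $\mathsf{lev}$ thus sends the facts of $J_i$ over the predicates of $\Sigma$ into $L(\Sigma)$. Hence $\vec a$ is denoted by terms $\vec t$ of depth at most $d$.

There is no fact $F_r(\vec a,\vec b)$ in $J_n$, since the rest of the head would be present with it. As the keys hold, $f_{y_1}(\vec t)$ denotes nothing before the step, but it denotes something afterwards. There are polynomially many skolem terms of depth at most $d+1$, and hence polynomially many generating steps. Lemma 1 gives the required bound.

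Finally, we show by induction on $k\ge1$ that a generating rule matched in $L(\Sigma)$ with $\max\vec u\ge k-1$ belongs to $G_k$. This is trivial for $k=1$. Given the claim for $k$, send numbers at least $k$ to 1 and all others to 0. This maps $L(\Sigma)$ into $\mathcal B(G_k)$ by the three cases of Lemma 8, which proves the claim for $k+1$. So ERA is contained in LB, and the inclusion is strict by Example 18 and Theorem 12. □

### 6.2 Optimality for Horn-$\mathcal{SROIF}$

A *role* is a binary predicate or its inverse, where $R^-(s,t)$ means $R(t,s)$. A *DL rule* has one of the forms in the middle column of Table 1. In Type 3, the atom $A(z)$ may be absent, which covers the axiomatisation of $\top$. We read rules of Types 4 and 5 in both directions. For example, the rule for $R\circ S\sqsubseteq T$ also counts as the rule for $S^-\circ R^-\sqsubseteq T^-$.

| Type | Rule | Clauses (Section 6.3) |
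|---|---|---|
| 1 | $A(x)\to\exists y.[R(x,y)\wedge B(y)]$ | $B\leftarrow[A]$; $\;R^\bullet\leftarrow[A]$; $\;(R^-)^\circ\leftarrow A$ |
| 2 | $A(x)\wedge B(x)\to C(x)$ | $C\leftarrow A,B$ |
| 3 | $A(z)\wedge R(z,x)\to B(x)$ | $B\leftarrow R^\circ$; $\;B\leftarrow R^\bullet,[A]$ |
| 4 | $S(x,x')\to T(x,x')$ | $T^\bullet\leftarrow S^\bullet$; $\;T^\circ\leftarrow S^\circ$ |
| 5 | $R(x,z)\wedge S(z,x')\to T(x,x')$ | $T^\circ\leftarrow S^\circ$; $\;T^\bullet\leftarrow S^\bullet,[R^\bullet]$; $\;T^\circ\leftarrow S^\bullet,[R^\circ]$ |

*Table 1: DL rules and their clauses. If $A(z)$ is absent in Type 3, so is $[A]$.*

A normalised Horn-$\mathcal{SROIF}$ TBox consists of DL rules, together with EGDs for at-most restrictions and nominals. We impose no regularity or simplicity conditions on roles. By Theorems 10 and 13, AR is the best stable equality-blind notion on DL rules. We now prove the corresponding result for weak equality-blindness.

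Let $\Sigma$ be a set of DL rules and $L=L(\Sigma)$. Define $L'\subseteq L$ in the same way as $L$, except that a generating rule matched at $u$ uses only the witnesses $0$ and $u+1$.

**Lemma 20.** *For all unary predicates $A$ and roles $R$:*

1. *If $A(n)\in L$ and $k\le n$, then $A(k)\in L'$.*
2. *If $R(m,n)\in L$ and $k\le n$, then $R(j,k)\in L'$ for some $j\le m$ such that $j<k$ or $j=k=0$.*
3. *If $R(m,n)\in L$ and $m\le n$, then $R(0,n-m)\in L$.*

*Proof.* We prove 1 and 2 by simultaneous induction on the construction of $L$. The all-zero facts settle $k=0$, so let $k\ge1$.

Suppose that Type 1 derives $R(m,n)$ and $B(n)$ from $A(m)$. If $k\le n$, then $k-1\le m$, so $L'$ contains $A(k-1)$, $R(k-1,k)$, and $B(k)$. For the inverse reading, if $k\le m$, then $L'$ contains $A(k)$ and hence $R^-(0,k)$.

Types 2 and 4 are immediate. For Type 3 with premises $A(m)$ and $R(m,n)$, obtain $R(j,k)\in L'$ with $j\le m$, and then $A(j)\in L'$. For Type 5 with premises $R(m,l)$ and $S(l,n)$, obtain $S(j,k)\in L'$ with $j\le l$ and $j<k$. Then obtain $R(j',j)\in L'$ with $j'\le\min(m,j)$, so that $T(j',k)\in L'$.

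For 3, the map $n\mapsto\max(n-1,0)$ fixes 0 and preserves the condition $v\le u+1$. It therefore maps $L$ into itself, and we apply it $m$ times. □

**Theorem 21.** *A set $\Sigma$ of DL rules is LB if and only if all its variants weakly tolerate equality. If it is not LB, then one functional role and one nominal suffice to leave some variant without a finite universal model on some instance.*

*Proof.* One direction is Theorem 19. Suppose that $L$ is infinite. By Lemma 20, so is $L'$. Replace each generating rule by two copies, tagged with $N(x,y)$ and $O(y)$, respectively. Let $E$ consist of

$$N(z,x)\wedge N(z,x')\to x\approx x'\qquad\text{and}\qquad O(x)\wedge O(x')\to x\approx x'.$$

Let $I$ be the critical instance of $\Sigma$ together with $O(*)$. With $*$ interpreted as 0, the set

$$W=L'\cup\{O(0)\}\cup\{N(i,i+1)\mid i\in\mathbb N\}$$

is a model without $N$-cycles.

In an arbitrary model, let $e_0$ interpret $*$, and let $e_{i+1}$ be the unique $N$-successor of $e_i$ if there is one. We show by induction on the construction of $L'$ that $i\mapsto e_i$ is defined on each fact of $L'$ and maps it into the model. This is clear for all-zero facts and datalog rules. For a generating rule matched at $i$, the $N$-copy provides the witness $e_{i+1}$, and the $O$-copy provides the witness $e_0$.

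Since $L'$ is infinite, all $e_i$ exist. A finite model thus has an $N$-cycle and does not map into $W$. □

### 6.3 Checking Level-Boundedness

We use a *symbol* $A$ for each unary predicate, and symbols $R^\bullet$ and $R^\circ$ for each role. Their *values* are the suprema of the following sets, respectively:

$$\{n\mid A(n)\in L\},\qquad\{n\mid R(m,n)\in L\text{ for some }m\},\qquad\{n\mid R(0,n)\in L\}.$$

These sets are downward closed by Lemma 20, and $\Sigma$ is LB exactly when all values are finite.

For a set $U$ of symbols, let $H_U$ be the following graph on roles. It has an edge from $S$ to $T$ for each rule of Type 4, and a *long* edge from $S$ to $T$ for each rule of Type 5 with $R^\bullet\in U$. Let $\mathsf{Der}(U)$ be the least set of symbols closed under

- the clauses in Table 1, where a premise $[X]$ means $X\in U$,
- the clauses $R^\bullet\leftarrow R^\circ$, and
- the *loop clauses* $T^\circ\leftarrow T^\bullet$, for each $T$ on a closed walk of $H_U$ that contains a long edge.

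**Lemma 22.** *The symbols of infinite value form the largest set $U$ with $U\subseteq\mathsf{Der}(U)$.*

*Proof.* We first show that if all symbols in $U$ have value at least $n$, then all symbols in $\mathsf{Der}(U)$ have value at least $n+1$. We check each clause.

For Type 1, $A(n)$ yields $B(n+1)$ and $R(n,n+1)$, and $A(n+1)$ yields $R^-(0,n+1)$. Types 2 and 4 and the clauses $R^\bullet\leftarrow R^\circ$ are immediate. The first clauses of Types 3 and 5 use $A(0)$ and $R(0,0)$. For their other clauses, Lemma 20 provides a fact with arguments $(j,n+1)$ and $j\le n$ for the unbracketed premise. The bracketed premise then supplies the required fact at $j$.

For a loop clause, start from $T(j,n+1)$ with $j\le n$ and follow the closed walk repeatedly. By Lemma 20, each long edge lets us decrease the first argument unless it is already 0. We thus reach $T(0,n+1)$.

By induction on $n$, it follows that $U\subseteq\mathsf{Der}(U)$ forces all values in $U$ to be infinite.

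Conversely, let $U$ be the set of symbols of infinite value, let $D=\mathsf{Der}(U)$, and let $c\in\mathbb N$ bound all finite values. Call a role $T$ *pending* if $T^\bullet\in D$ and $T^\circ\notin D$. For pending $T$, let $\ell(T)$ be the largest number of long edges on a walk of $H_U$ that visits only pending roles and ends in $T$. This is finite because of the loop clauses. Put $k(T)=1+c\,\ell(T)$, and let $k\ge1$ bound all $k(T)$. We prove the following for $n>k+c$, by induction on the construction of $L$.

(i) If $A(n)\in L$, then $A\in D$.

(ii) If $T(m,n)\in L$, then $T^\circ\in D$, or $T$ is pending and $m\ge n-k(T)$.

*Type 1.* If $R(m,n)$ and $B(n)$ are derived from $A(m)$, then $m\ge n-1>c$, so $A\in U$. Hence $B,R^\bullet\in D$, and (i) and (ii) hold. For the inverse reading, a fact $R^-(m,n)$ is derived from $A(n)$. Then $A\in D$, so $(R^-)^\circ\in D$.

*Type 2.* This is immediate.

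*Type 3.* The premises are $A(m)$ and $R(m,n)$. Either $R^\circ\in D$, or $R^\bullet\in D$ and $m\ge n-k>c$, in which case $A\in U$. In both cases $B\in D$.

*Type 4.* If $T^\circ\notin D$, then $S^\circ\notin D$. By induction $S$ is pending and $m\ge n-k(S)$. Then $T$ is pending and $k(T)\ge k(S)$.

*Type 5.* The premises are $R(m,l)$ and $S(l,n)$. Assume $T^\circ\notin D$. Then $S^\circ\notin D$, so $S$ is pending and $l\ge n-k(S)>c$. Hence $R^\bullet\in U$, the role $T$ is pending, and $k(T)\ge k(S)+c$. Moreover $R^\circ\notin U$, since otherwise $T^\circ\in D$. Lemma 20(3) gives $l-m\le c$, and therefore $m\ge n-k(T)$.

By (i) and (ii), all symbols $A$ and $T^\bullet$ of $U$ are in $D$. For $T^\circ\in U$, apply (ii) with $m=0$, where the second alternative is impossible. Thus $U\subseteq D$. □

**Theorem 23.** *Whether a set of DL rules is LB can be decided in polynomial time.*

*Proof.* The operator $\mathsf{Der}$ is monotone and computable in polynomial time. Iterating it from the set of all symbols reaches its greatest fixpoint in linearly many rounds. By Lemma 22, the rules are LB exactly when this fixpoint is empty. □

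If the DL rules of an ontology pass this test, then arbitrary EGDs can be added to it. By Theorem 19, conjunctive query answering remains decidable, with polynomial data complexity.

## 7. Conclusions

We have determined how far a stable acyclicity notion can go while ignoring equality. For termination of all fair chase sequences, the limit is ERA, which is AR when atoms do not repeat variables. For singularisation with the skolem chase, it is AR. For finite universal models of DL rules, it is level-boundedness.

These limits do not apply to criteria that inspect the EGDs, or to unstable criteria that exploit already satisfied rule heads. We proved level-boundedness optimal only for DL rules, and we leave open the largest stable weakly equality-blind notion for arbitrary rules. We also leave open the case where only some chase sequence must terminate. Finally, we have not measured how many existing ontologies satisfy the new notions.
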